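\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{AA-DLADMM Revisited: A Short Proof of the\\ r-Linear Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) and its relatives can replace stochastic gradient descent in neural network training. However, their convergence proofs tend to be long. Ebrahimi, Batista and Deghat state that their Anderson-accelerated method, AA-DLADMM, converges r-linearly whenever the objective is convex and subanalytic. Their proof also assumes a Kurdyka--\L ojasiewicz exponent of at most $1/2$, and we show that the statement is false without this assumption. With it, we prove the rate in about a page. The idea is that the bias update cancels the penalty residual, so the steps of the algorithm are themselves scaled subgradients. The proof needs neither convexity nor subanalyticity of the full objective, and it applies to networks of any depth.
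\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are usually trained by stochastic gradient descent, which passes an error signal backwards through every layer. Alternating methods avoid this long chain. They attach auxiliary variables to each layer and solve a sequence of small subproblems \cite{taylor,dladmm,zeng}. Ebrahimi et al.\ \cite{ebd} combined such a method with Anderson acceleration and named the result AA-DLADMM. Their main theorem \cite[Theorem 2]{ebd} asserts, under a standing coercivity assumption, that the iterates converge r-linearly if the objective is lower semicontinuous, convex and subanalytic.

This theorem raises two difficulties. (\textit{i}) A missing hypothesis. Partway through the proof \cite[Appendix C]{ebd}, the objective is required to have a Kurdyka--\L ojasiewicz (KL) exponent in $(0,\frac12]$. The stated hypotheses do not imply this. (\textit{ii}) A long proof. It uses a descent inequality and a subgradient calculation for each of four kinds of variables, bounds on all iterates and on the Anderson matrices, a desingularizing function, and a recursion for the remaining length of the trajectory.

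This study addresses both. The theorem is false as printed, so we prove it with the hypothesis that its original proof uses. Our argument rests on one observation: the bias update makes the penalty vanish, and hence also the gradient of the penalty. Two optimality conditions then supply both the descent inequality and an explicit subgradient. Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof of r-linear convergence to a global minimizer. It allows any number of layers and active constraints, and it drops the convexity and subanalyticity of the full objective and the smoothness of the loss.
\item We give a convex polynomial counterexample to the statement without the exponent hypothesis.
\item We recover the qualitative result \cite[Theorem 1]{ebd} with no KL assumption.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} specifies the problem and the algorithm, and Section~\ref{sec:conv} states the results. Section~\ref{sec:examples} contains the counterexample and treats other readings of the algorithm, and Section~\ref{sec:concl} concludes. The whole proof of the rate is in Appendices~\ref{app:sweep}--\ref{app:rate}.

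\section{Related Work}\label{sec:related}

Four lines of research bear on this paper.

\textbf{Alternating minimization:} Taylor et al.\ \cite{taylor} trained networks by ADMM, and Zeng et al.\ \cite{zeng} analyzed block coordinate descent. Wang et al.\ \cite{dladmm,mdlam} developed the quadratic approximations and relaxed activation constraints on which AA-DLADMM is built. The closed form of the bias update appears in an early version of \cite{mdlam}. That the bias gradient vanishes after this update is noted in \cite[Appendix C]{ebd}, but it is used there only for the bias block. We know of no other proof of the rate for AA-DLADMM.

\textbf{Rates from the KL inequality:} Attouch and Bolte \cite{ab} and Attouch et al.\ \cite{abs} established the scheme that \cite{ebd} follows. Xu et al.\ \cite{xu} obtained local rates of objective values for alternating training methods, assuming an inequality between descent and subgradients that must be verified for each method. For exponent $1/2$, the direct passage from such an inequality to a linear rate goes back to Polyak \cite{polyak}; see also \cite[Appendix D]{rb}. Our Appendix~\ref{app:rate} is this classical argument. What we add is the short verification of its hypothesis.

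\textbf{Anderson acceleration:} Zhang, O'Donoghue and Boyd \cite{zob} introduced the stabilized matrix updates used in AA-DLADMM. Its accept-or-revert loop follows Zhang, Peng, Ouyang and Deng \cite{zpod}. Ouyang et al.\ \cite{ouyang} accept accelerated points by a sufficient decrease test, which is the model for test (D) below. More recently, Bian and Li \cite{bian} proved r-linear convergence of a globalized Anderson method for contractions. We make no contractivity assumption.

\textbf{Proximal sequences:} Daniilidis et al.\ \cite{dddl} proved that bounded proximal sequences of convex functions have finite length, by the mean width method of Manselli and Pucci \cite{mp}. We reproduce a version of their argument for the qualitative theorem. The rate does not depend on it.

\section{The AA-DLADMM Algorithm}\label{sec:alg}

This section fixes the algorithm to be analyzed. The description in \cite{ebd} has some inconsistent indices and omitted steps, and we say how we resolve them. Table~\ref{tab:notation} lists the notation. Norms are Euclidean or Frobenius.

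\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$W_l,\ z_l,\ b_l$ & Weights, linear output and bias of layer $l=1,\dots,L$\\
$h_l,\ a_l$ & Activation function and output of layer $l<L$\\
$a_0=x,\ y$ & Input and label\\
$R,\ \Omega_l$ & Loss and regularizers\\
$u=(\mathbf W,\mathbf z,\mathbf a,\mathbf b)$ & All variables\\
$p=(\mathbf W,z_L)$ & The variables that enter $R$ and the $\Omega_l$\\
$r(u)=(r_1,\dots,r_L)$ & The residuals $r_l=z_l-W_la_{l-1}-b_l$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem formulation}

Fix $\rho>0$ and $\epsilon>0$, and put $\Phi(p)=R(z_L;y)+\sum_{l}\Omega_l(W_l)$. The training problem \cite[Problem 3]{ebd} is the following.

\medskip\noindent\textbf{Problem 1.}
\[
\min_{u\in\D}\ \F(u)=\Phi(p)+\frac\rho2\norm{r(u)}^2,\qquad
\D=\{u:\ h_l(z_l)-\epsilon\le a_l\le h_l(z_l)+\epsilon,\ l<L\}.
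\]
As in \cite{ebd}, $R$ and $\Omega_l$ are real-valued and convex, and the components of $h_l$ are continuous and quasilinear. Hence, for given $a_l$, the set
\[
Z_l=\{z:\ h_l(z)-\epsilon\le a_l\le h_l(z)+\epsilon\}
\]
is closed and convex. Also as in the formulas of \cite{ebd}, $b_l$ has the same shape as $z_l$. We write $\phi(a,W,z,b)=\frac\rho2\norm{z-Wa-b}^2$.

\subsection{Anderson Acceleration}\label{sec:aa}

Let $G$ denote one sweep of the updates in Section~\ref{sec:updates}. Let $u^0$ be the output of a first sweep from any point of $\D$, and start the Anderson memory there. At step $k$, the accelerator forms a trial point $\tilde v=w-B_k^{-1}(G(w)-w)$ from a point $w$ already visited. The next iterate is
\begin{equation}\label{eq:iter}
u^{k+1}=G(v^k),\qquad
v^k=\begin{cases}\tilde v&\text{if the trial is accepted,}\\ u^k&\text{otherwise.}\end{cases}
\end{equation}
The listing \cite[Algorithm 1]{ebd} omits the sweep and never updates its stored iterate. In \eqref{eq:iter} we supply both from \cite[Algorithm 1]{zpod}, whose loop it follows. We treat two acceptance tests, with $\sigma>0$ fixed:
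\begin{align}
\norm{r(G(\tilde v))}&<\norm{r(u^k)},\tag{R}\\
\F(u^k)-\F(G(\tilde v))&\ge\sigma\bigl(\norm{G(\tilde v)-u^k}^2+\norm{G(\tilde v)-\tilde v}^2\bigr).\tag{D}
\end{align}
Test (R) is line 2 of the listing, with the residual specified in \cite[Section 3.2]{ebd}. Test (D) expresses what the appendices of \cite{ebd} use about accelerated steps. They rely on estimates of the form $\F(u^k)-\F(u^{k+1})\ge C\norm{u^{k+1}-u^k}^2$ and $\norm{u^{k+1}-v^k}\le C'\norm{u^{k+1}-u^k}$, which together give (D). Either test may be combined with further conditions for acceptance, such as line 12 of the listing.

We need only one fact about trial points: \emph{they stay in every $G$-invariant affine subspace that contains $u^0$.} Indeed, $B_k^{-1}$ is built from the identity by rank-one corrections whose ranges are spanned by vectors $\xi-B_{k-1}^{-1}\xi'$. Here $\xi$ and $\xi'$ are linear combinations of differences of earlier points and their images under $G$. By induction, $B_k^{-1}$ maps the direction space of the subspace into itself.

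\subsection{Algorithm Updates}\label{sec:updates}

A sweep maps $v=(\mathbf W,\mathbf z,\mathbf a,\mathbf b)$ to $v^+=G(v)$ by the following steps for $l=1,\dots,L$, with $a_0^+=x$. We write $\Delta W_l=W_l^+-W_l$, and so on. The superscripts in \cite[Section 3.3]{ebd} make the $z$ and $b$ updates depend on each other, so we use the order in which \cite[Lemma 2]{ebd} lists the blocks. Remark~\ref{rem:variants} covers other orders.

\medskip\noindent\textbf{1. Update $W_l$.}
\begin{equation}\label{eq:W}
W_l^+=\argmin_W\ \Omega_l(W)+\ip{\nabla_W\phi(a_{l-1}^+,W_l,z_l,b_l)}{W-W_l}+\frac{\theta_l}2\norm{W-W_l}^2 .
\end{equation}
Backtracking \cite{dladmm} tries $\theta_l=\theta_0,\gamma\theta_0,\gamma^2\theta_0,\dots$, where $\theta_0>0$ and $\gamma>1$, until the quadratic model of $\phi$ is at least $\phi$ at $W_l^+$. Since $\phi$ is quadratic in $W$, this means
\begin{equation}\label{eq:back}
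\rho\norm{\Delta W_l\,a_{l-1}^+}^2\le\theta_l\norm{\Delta W_l}^2 .
\end{equation}
In particular, $\theta_0\le\theta_l\le\max(\theta_0,\gamma\rho\norm{a_{l-1}^+}^2)$.

\medskip\noindent\textbf{2. Update $z_l$.} Let $\psi_L=R(\cdot\,;y)$. For $l<L$, let $\psi_l$ be $0$ on $Z_l$ and $+\infty$ elsewhere. Then
\begin{equation}\label{eq:z}
z_l^+=\argmin_z\ \psi_l(z)+\frac\rho2\norm{z-W_l^+a_{l-1}^+-b_l}^2 .
\end{equation}

\noindent\textbf{3. Update $a_l$ $(l<L)$.} Let $\Pi_l$ be the projection onto the box $[h_l(z_l^+)-\epsilon,\,h_l(z_l^+)+\epsilon]$. For some $\tau_l>0$, whose value will not matter,
\begin{equation}\label{eq:a}
a_l^+=\Pi_l\bigl(a_l-\nabla_a\phi(a_l,W_{l+1},z_{l+1},b_{l+1})/\tau_l\bigr).
\end{equation}

\noindent\textbf{4. Update $b_l$.}
\begin{equation}\label{eq:b}
b_l^+=b_l-\nabla_b\phi(a_{l-1}^+,W_l^+,z_l^+,b_l)/\rho=z_l^+-W_l^+a_{l-1}^+ .
\end{equation}

By \eqref{eq:a} and \eqref{eq:b}, every sweep ends in $\D$ with $r=0$. In particular, $u^0$ lies in the affine subspace
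\[
\M=\{u:\ \mathbf a=\mathbf a^0,\ r(u)=0\}.
\]
It also follows that (R) rejects every trial, since no norm is less than $\norm{r(u^k)}=0$. Accelerated steps can occur only under (D).

\section{Convergence Analysis}\label{sec:conv}

We make two assumptions, both on $\Phi$ alone.

\begin{assumption}\label{as:coercive}
$\Phi$ is coercive.
\end{assumption}

\begin{assumption}[KL exponent $1/2$]\label{as:kl}
Every minimizer of $\Phi$ has an open neighborhood $U$ and a constant $\mu>0$ such that $\norm g^2\ge\mu(\Phi(p)-\min\Phi)$ for all $p\in U$ and $g\in\partial\Phi(p)$.
\end{assumption}

These follow, respectively, from the coercivity of $\F$ in \cite[Assumption 1]{ebd} and from the exponent $\vartheta\le\frac12$ required of $\F$ in \cite[Appendix C]{ebd}. To see this, extend $p$ to a point $u(p)$ by setting $z_l=0$ and $a_l=h_l(0)$ for $l<L$ and choosing $\mathbf b$ so that $r=0$. This point depends continuously on $p$ and is interior to $\D$. The penalty and its gradient vanish there, so $\F(u(p))=\Phi(p)$ and $\partial\F(u(p))=\partial\Phi(p)\times\{0\}$. Thus $\inf_\D\F=\inf\Phi$, and both properties pass from $\F$ to $\Phi$; for the second, note that $t^{1/2}\le t^\vartheta$ on $[0,1]$. The square loss with $\ell_1$ or squared $\ell_2$ regularizers satisfies both assumptions at every depth.

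\begin{lemma}[One sweep]\label{lem:sweep}
If $v\in\M$, then $v^+\in\M\cap\D$ and, for every $l$,
\begin{equation}\label{eq:sub}
-\theta_l\,\Delta W_l\in\partial\Omega_l(W_l^+),\qquad -\rho\,\Delta b_l\in\partial\psi_l(z_l^+).
\end{equation}
If also $v\in\D$, then $\F(v)-\F(v^+)\ge c\norm{v^+-v}^2$, where $c=\frac12\min(\theta_0,\rho)$.
\end{lemma}

Lemma~\ref{lem:sweep} reads subgradients directly off the steps. It takes the place of all the blockwise estimates of \cite{ebd} and is proved in Appendix~\ref{app:sweep}.

\begin{lemma}[Objective decrease]\label{lem:decrease}
Let Assumption~\ref{as:coercive} hold, and put $\delta_k=\F(u^k)-\min_\D\F=\Phi(p^k)-\min\Phi$. Under either test, there are $\kappa>0$ and $g^{k+1}\in\partial\Phi(p^{k+1})$ such that
\begin{equation}\label{eq:key}
\delta_k-\delta_{k+1}\ge\kappa\bigl(\norm{u^{k+1}-u^k}^2+\norm{g^{k+1}}^2\bigr)\qquad(k\ge0).
\end{equation}
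Moreover, $(p^k)$ is bounded and $\delta_k\to0$.
\end{lemma}

Lemma~\ref{lem:decrease}, proved in Appendix~\ref{app:decrease}, already shows that under either test every cluster point of $(u^k)$ solves Problem 1. The next two theorems are numbered like their counterparts in \cite{ebd}.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{as:coercive} hold. For all $\rho,\epsilon>0$, the iterates of AA-DLADMM with its test \textup{(R)} converge to a global minimizer $u^*$ of Problem 1. In particular, $0\in\partial_{\mathbf W}\F(u^*)$.
\end{theorem}

\begin{theorem}[r-linear convergence rate]\label{thm:rate}
Let Assumptions~\ref{as:coercive} and~\ref{as:kl} hold. For all $\rho,\epsilon>0$ and under either test, there are a global minimizer $u^*$ of Problem 1 and constants $C>0$ and $q\in(0,1)$ such that
\[
\norm{(\mathbf W^k,\mathbf z^k,\mathbf a^k,\mathbf b^k)-u^*}\le Cq^k\qquad(k\ge0).
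\]
\end{theorem}

Theorem~\ref{thm:rate} is proved in Appendix~\ref{app:rate}. It does not use Theorem~\ref{thm:conv}, which is proved in Appendix~\ref{app:conv}.

\section{Examples and Variants}\label{sec:examples}

In this section we show that Assumption~\ref{as:kl} cannot be omitted, and we examine how far the conclusions depend on our reading of the algorithm.

\subsection{Counterexample}

Take $L=1$, $x=(1,1)^\top$, $W=(w_1,w_2)$, $z,b\in\mathbb R$, and
\begin{equation}\label{eq:example}
\F=\tfrac12z^2+\tfrac14(w_1^4+w_2^4)+\tfrac\rho2(z-w_1-w_2-b)^2 .
\end{equation}
This is a coercive convex polynomial whose loss has a Lipschitz gradient, so it meets every stated hypothesis of \cite[Theorem 2]{ebd}. Its only stationary point is $0$. The quartic is the usual example of slow proximal convergence, and we check that the acceleration does not cure it.

\begin{proposition}\label{prop:counter}
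For \eqref{eq:example}, with any parameters and either test, there is a starting point for which $u^k\to0$ and $\norm{u^k}^{1/k}\to1$. Thus the convergence is not r-linear.
\end{proposition}

\begin{proof}
On the line $W=(t,-t)$, $z=b=0$, a sweep keeps $z=b=0$ and replaces $t$ by the solution $t^+$ of $t^++(t^+)^3/\theta_0=t$. By Section~\ref{sec:aa}, a run started on this line stays on it. Here $\delta_k=t_k^4/2$, so Lemma~\ref{lem:decrease} shows that $|t_k|$ decreases to $0$ and that
\[
2\kappa(t_k-t_{k+1})^2\le\tfrac12(t_k^4-t_{k+1}^4)\le2|t_k|^3\,|t_k-t_{k+1}| .
\]
Hence $|t_{k+1}|\ge(1-t_k^2/\kappa)|t_k|$. For $L=1$, the constant $\kappa$ of Appendix~\ref{app:decrease} does not depend on the starting point, so we may arrange that $0<t_0^2<\kappa$. Then no $t_k$ vanishes and $|t_{k+1}/t_k|\to1$.
\end{proof}

\subsection{Other readings of the algorithm}

\begin{remark}[The counterexample without line 2]
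Suppose that trial points are adopted directly as iterates, under any rule, and that $\norm{B_k^{-1}}\le M$. Such a bound is asserted in \cite[Section 3.2]{ebd}, with $M\ge1$ depending only on the dimension and the Anderson parameters. Replace each $w_i^4/4$ in \eqref{eq:example} by the convex, coercive, analytic function $\lambda(1+w_i^4)^{1/2}$, where $\lambda=\theta_0/(4M)$. Its derivative has modulus at most $2\lambda\min(|w_i|,|w_i|^3)$. On the same line, and for any order of the blocks, we get
\[
|t_{k+1}-t_k|\le M|t_k^+-t_k|\le\tfrac12\min(|t_k|,|t_k|^3).
\]
If $t_0\neq0$, then no $t_k$ vanishes, and $t_k\to0$ forces $t_{k+1}/t_k\to1$. So the printed statement fails on this reading too.
\end{remark}

\begin{remark}[Other block orders and a shared bias]\label{rem:variants}
Suppose that $\F$ itself is convex and coercive with KL exponent $1/2$, as in the proof in \cite{ebd}. Then the rate under (D) also holds for any order of the blocks, and for a bias shared by $N$ samples and updated with curvature $N\rho$.

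First, convexity forces $L=1$. Otherwise, move $(W_2,a_1)$ by a small $\pm(E,e)$ from an interior point of $\D$. The second difference of $\F$ is $-2\rho\ip{r_2}{Ee}$ plus terms independent of $b_2$, and it is negative for suitable $E$, $e$ and $b_2$.

So there are no constraints, and the penalty is a quadratic $f$. The update of block $i$, made at an intermediate point $v_i$, minimizes a model of $\F$ with curvature $t_i$ that is exact at $v_i$ and at least $\F$ at the new point. The $t_i$ lie in a fixed compact subset of $(0,\infty)$. This update lowers $\F$ by at least $\frac{t_i}2\norm{\Delta_i}^2$. By optimality, the vector with blocks $\nabla_if(v^+)-\nabla_if(v_i)-t_i\Delta_i$ belongs to $\partial\F(v^+)$, and its norm is $O(\norm{v^+-v})$. Appendices~\ref{app:decrease} and~\ref{app:rate} now apply with $(\F,u)$ in place of $(\Phi,p)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

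The r-linear rate of AA-DLADMM follows from two optimality conditions and Polyak's argument, once the exponent hypothesis is added to the statement. Without that hypothesis the statement is false.

The proof also shows a limitation of the published formulas. After the first sweep, the residual test rejects all accelerated points, and the weights take proximal steps on their regularizers alone. An implementation that shares the bias among samples can behave differently, and we draw no conclusion about the experiments of \cite{ebd}. We claim no rate for deep networks with a shared bias, for the variants of Remark~\ref{rem:variants} under (R), or for a method guarded only by line 12 of the listing. These are left for future work.

\appendix

\section{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

Since $r(v)=0$, the gradient in \eqref{eq:a} vanishes. Since $z_l^+\in Z_l$, the point $a_l$ already lies in the box. Hence $a_l^+=a_l$, and so $v^+\in\M\cap\D$.

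The gradient in \eqref{eq:W} therefore vanishes as well, and $z_l^+-W_l^+a_{l-1}-b_l=\Delta b_l$ by \eqref{eq:b}. Thus the optimality conditions of \eqref{eq:W} and \eqref{eq:z} are exactly \eqref{eq:sub}.

Now let $v\in\D$. Both residuals are zero, so $\Delta z_l-\Delta b_l=\Delta W_l\,a_{l-1}$. By \eqref{eq:sub}, convexity and then \eqref{eq:back},
\begin{align*}
\Omega_l(W_l)-\Omega_l(W_l^+)+\psi_l(z_l)-\psi_l(z_l^+)
&\ge\theta_l\norm{\Delta W_l}^2+\rho\ip{\Delta b_l}{\Delta z_l}\\
&=\theta_l\norm{\Delta W_l}^2+\tfrac\rho2\bigl(\norm{\Delta z_l}^2+\norm{\Delta b_l}^2-\norm{\Delta W_l\,a_{l-1}}^2\bigr)\\
&\ge c\bigl(\norm{\Delta W_l}^2+\norm{\Delta z_l}^2+\norm{\Delta b_l}^2\bigr).
\end{align*}
The sum of the left-hand sides over $l$ is $\F(v)-\F(v^+)$. \qed

\section{Proof of Lemma \ref{lem:decrease}}\label{app:decrease}

By Lemma~\ref{lem:sweep} and Section~\ref{sec:aa}, $v^k\in\M$ and $u^k\in\M\cap\D$ for all $k$. We have
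\[
\delta_k-\delta_{k+1}\ge\min(\sigma,c/2)\bigl(\norm{u^{k+1}-u^k}^2+\norm{u^{k+1}-v^k}^2\bigr),
\]
by Lemma~\ref{lem:sweep} if $v^k=u^k$, and by (D) otherwise. For the sweep from $v^k$, \eqref{eq:sub} gives
\[
g^{k+1}:=-(\theta_1\Delta W_1,\dots,\theta_L\Delta W_L,\rho\Delta b_L)\in\partial\Phi(p^{k+1}).
\]
Its norm is at most $K\norm{u^{k+1}-v^k}$, where $K=\max(1,\rho,\theta_0,\gamma\rho\max_l\norm{a^0_{l-1}}^2)$. This proves \eqref{eq:key} with $\kappa=\min(\sigma,c/2)/K^2$.

By \eqref{eq:key}, the nonnegative sequence $\delta_k$ is nonincreasing and $g^k\to0$. By coercivity, $(p^k)$ is bounded. For any minimizer $p^*$ of $\Phi$, convexity gives $\delta_k\le\ip{g^k}{p^k-p^*}\to0$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Finitely many of the neighborhoods in Assumption~\ref{as:kl} cover the compact set $\argmin\Phi$. Let $\mu$ be the least of their constants. Since $(p^k)$ is bounded and $\delta_k\to0$, their union contains $p^k$ for all large $k$. For such $k$, \eqref{eq:key} gives $\delta_k-\delta_{k+1}\ge\kappa\mu\,\delta_{k+1}$, that is,
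\[
\delta_{k+1}\le q^2\delta_k,\qquad q=(1+\kappa\mu)^{-1/2}<1 .
\]
By \eqref{eq:key} again, $\norm{u^{k+1}-u^k}\le(\delta_k/\kappa)^{1/2}=O(q^k)$. Summing the geometric series shows that $u^k$ has a limit $u^*$ and that $\norm{u^k-u^*}=O(q^k)$. Since $\D$ is closed and $\delta_k\to0$, this limit solves Problem 1. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Under (R) we have $u^{k+1}=G(u^k)$ and $\mathbf a^k=\mathbf a^0$. Fix $l$ and write $w_k=W_l^k\in\mathbb R^n$. This sequence is bounded by Lemma~\ref{lem:decrease}.

We first show that it has finite length, following \cite{mp,dddl}. By \eqref{eq:sub}, $\Omega_l(w_k)$ is nonincreasing, and therefore, by \eqref{eq:sub} again,
\begin{equation}\label{eq:obtuse}
\ip{w_k-w_{k+1}}{w_j-w_{k+1}}\le0\qquad(j>k).
\end{equation}
Hence $\norm{w_i-w_j}$ is nonincreasing in $i$ for $i\le j$. Fix $k$ with $w_k\ne w_{k+1}$, and put $d_j=w_j-w_{k+1}$ for $j>k$. For $k<i\le j$ we have $\norm{d_i-d_j}\le\norm{d_j}$, so $\ip{d_i}{d_j}\ge0$. By Carath\'eodory's theorem, every convex combination of the unit vectors $d_j/\norm{d_j}$, $d_j\neq0$, then has norm at least $\eta=(n+1)^{-1/2}$. Normalizing the least-norm point of their closed convex hull gives a unit vector $\xi$ with $\ip\xi{d_j}\ge\eta\norm{d_j}$ for all $j>k$. If all $d_j$ vanish, any unit $\xi$ will do.

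Let $e$ be the unit vector along $w_k-w_{k+1}$. By \eqref{eq:obtuse}, each $\omega$ in the ball of center $e-\xi/4$ and radius $\eta/4$ satisfies
\[
\ip\omega{d_j}\le0\quad(j>k),\qquad \ip\omega e\ge\tfrac12,\qquad\norm\omega\le2 .
\]
Put $s_k(\omega)=\sup_{j\ge k}\ip\omega{w_j}$. Then $s_k-s_{k+1}$ is nonnegative everywhere and at least $\frac12\norm{w_k-w_{k+1}}$ on this ball, whose volume does not depend on $k$. The $s_k$ are uniformly bounded on $\{\norm\omega\le2\}$. Integrating over this set and summing over $k$ gives $\sum_k\norm{w_{k+1}-w_k}<\infty$. In particular, $W_l^k$ converges.

Next, \eqref{eq:z} reads $z_l^{k+1}=\prox_{\psi_l/\rho}\bigl(z_l^k+(W_l^{k+1}-W_l^k)a^0_{l-1}\bigr)$. The proximal map is nonexpansive and fixes each minimizer $z^*$ of $\psi_l$. Such minimizers exist, since $Z_l\ne\emptyset$ and $R$ is coercive. Thus
\[
\norm{z_l^{k+1}-z^*}\le\norm{z_l^k-z^*}+\norm{a^0_{l-1}}\,\norm{w_{k+1}-w_k}.
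\]
The last term is summable, so $(z_l^k)$ is bounded. Its cluster points minimize $\psi_l$, because $Z_l$ is closed if $l<L$ and because $\delta_k\to0$ if $l=L$. Taking a cluster point as $z^*$ in the same inequality shows that $z_l^k\to z^*$.

Finally, $b_l^k=z_l^k-W_l^ka^0_{l-1}$ converges too. By Lemma~\ref{lem:decrease}, the limit $u^*$ solves Problem 1. Since $\mathbf W$ is unconstrained, $0\in\partial_{\mathbf W}\F(u^*)$. \qed

\end{document}
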